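# Confidence intervals centered at model averaging estimators and an impossibility result regarding exact coverage

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a data-dependent width can make Leung and Barron's model averaging estimator the midpoint of a confidence interval with exactly nominal coverage. Such intervals exist, but none has endpoints that increase with the data, and all are inadmissible. For two nested models differing by at least two regressors, this is proved at every confidence level above one half. For any finite family containing the unrestricted model, it is proved at all but finitely many of these levels.

*AMS subject classifications:* primary 62F25; secondary 62C15, 62J05.
*Keywords and phrases:* model averaging, exponential weights, similar confidence interval, admissibility.

## 1. Introduction

Pötscher [12] derived the distribution of the model averaging estimator of Leung and Barron [9] and proved that it cannot be estimated uniformly consistently. The main reason for estimating it is inference, which usually takes the form "estimate plus or minus a margin"; see, e.g., Buckland et al. [2]. The result in [12] does not say whether some margin gives exactly the nominal coverage at every parameter value.

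There is reason to expect that one does. The margin is a free function of the data, and it need not estimate anything. Moreover, a normal mean has an infinite-dimensional family of exact intervals with increasing endpoints, whose midpoints are in general nonlinear estimators (Pratt [13], Yu and Hoff [14]). We therefore ask: *can the model averaging estimator be the midpoint of such an interval?*

The answer is negative, apart from a finite set of confidence levels (Theorem 5). In the two-model setting of [12], this set is empty whenever the models differ by at least two regressors. For other families we give an explicit range of levels that it avoids. Exact intervals without monotone endpoints do exist (Proposition 1), but each is dominated by another confidence set (Theorem 7). The obstruction persists in large samples (Theorem 8).

Earlier work mostly examines particular margins. Hjort and Claeskens [4] and Kabaila et al. [6] show that the interval of [2] can undercover. The corrected interval in [4] is recentered, and is essentially the one from the unrestricted model [5]. The closest result that allows an arbitrary width function is due to Kabaila and Wijethunga [7]. For Efron's [3] smoothed estimator and two models, they numerically evaluate a bound showing that a gain in expected length under the smaller model forces a loss elsewhere. We know of no earlier theorem on exact coverage or admissibility that allows an arbitrary margin.

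Several ideas are borrowed. Our conclusion resembles Linnik's [10] findings on similar tests in the Behrens–Fisher problem. The comparison of tests in Theorem 7 is that of Birnbaum [1] and Matthes and Truax [11]. The main proof turns exact coverage into a planar recursion and adapts two devices from dynamical systems, Poincaré's rotation number and Melnikov's first-order calculation.

## 2. The model averaging estimator and intervals centered at it

Let $Y\sim N(X\beta,\sigma^2I_n)$, where $X$ is a non-stochastic $n\times k$ matrix of rank $k\ge2$. As in [9, 12], $\sigma$ is known. The candidate models are distinct linear subspaces $M_0=\mathbb R^k,M_1,\dots,M_N$, with dimensions $d_m$ and least squares estimators $\hat\beta(m)$. Write $\hat\beta=\hat\beta(0)$. For $\alpha>0$ and $\pi_m>0$, put
$$
\tilde\beta=\sum_m\hat\lambda_m\hat\beta(m),\qquad
\hat\lambda_m\propto\pi_m\exp\{-\alpha(\sigma^{-2}\|Y-X\hat\beta(m)\|^2+2d_m)\},
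$$
with weights summing to one. [The setting of [12] is $N=1$ and $\pi_0=\pi_1$, with $k_2=k-d_1$ excluded regressors.]

The parameter of interest is $c'\beta$, where $c\neq0$. Call $M_m$ *active* if $c'\hat\beta(m)$ is not identically equal to $c'\hat\beta$. We assume throughout that some model is active, since otherwise $c'\tilde\beta=c'\hat\beta$.

Set
$$
\tau^2=\sigma^2c'(X'X)^{-1}c,\qquad y=\sigma^{-1}(X'X)^{1/2}\hat\beta,\qquad v=\sigma\tau^{-1}(X'X)^{-1/2}c,
$$
and write $y=xv+\eta$ with $\eta\perp v$. Then $x=c'\hat\beta/\tau$ is $N(\theta,1)$, where $\theta=c'\beta/\tau$. The vector $\eta$ is independent of $x$ and is normal on $v^\perp$ with unrestricted mean.

Let $R_m$ be the projection onto the orthogonal complement of $V_m=(X'X)^{1/2}M_m$, and put $w_m=(\pi_m/\pi_0)e^{2\alpha(k-d_m)}$. Since $c'\hat\beta(m)/\tau=x-v'R_my$, we have $c'\tilde\beta/\tau=x+D_\eta(x)$, where
$$
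D_\eta(x)=\frac1{2\alpha}\frac{\partial}{\partial x}\log\Big(1+\sum_{m\ge1}w_me^{-\alpha\|R_m(xv+\eta)\|^2}\Big). \tag{1}
$$
Model $m$ is active exactly when $\rho_m=\|R_mv\|>0$. In that case
$$
\|R_m(xv+\eta)\|^2=\rho_m^2(x-\xi_m(\eta))^2+r_m(\eta)^2, \tag{2}
$$
where $\xi_m$ is linear and $r_m(\eta)$ is the distance from $\eta$ to $V_m+\mathbb Rv$. The terms of inactive models do not depend on $x$.

A *centered interval* has the form
$$
I=[c'\tilde\beta-\tau s,\ c'\tilde\beta+\tau s],
$$
where $s\in[0,\infty)$ is any statistic, possibly randomized. It is *exact at level $p$* if $\mathbb P_\beta(c'\beta\in I)=p$ for every $\beta$. It is *monotone* if $s$ is a function of $y$ and both endpoints are nondecreasing in $x$ for each $\eta$. We write $\phi$ and $\Phi$ for the standard normal density and cdf.

**Proposition 1.** *At every level $p\in(0,1)$ there is an exact centered interval with finite expected length.*

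*Proof.* By (1), $D=D_\eta(x)$ and its $x$-derivative $D'$ are bounded in $(x,\eta)$. For small $\kappa>0$, therefore,
$$
W=p(1-\kappa)^{-1/2}(1+\kappa D')e^{\kappa D^2/2}\in(0,1].
$$
Let $U$ be uniform on $(0,1)$ and independent of $y$. [If $n>k$, it can be computed from the residuals.] Put $s^2=2\kappa^{-1}(1-\kappa)\max\{0,\log(W/U)\}$. Then $\mathbb P(s\ge r\mid y)=W\exp\{-\kappa r^2/(2-2\kappa)\}$ for $r>0$. Completing the square shows that the coverage given $\eta$ is
$$
p\int\phi\Big(\frac{x+\kappa D-\theta}{\sqrt{1-\kappa}}\Big)\frac{1+\kappa D'}{\sqrt{1-\kappa}}\,dx=p. \qquad\square
$$

Call a continuous function $D:\mathbb R\to\mathbb R$ *attainable at level $p$* if there are nondecreasing functions $l\le u$ with $l(x)+u(x)=2(x+D(x))$ and
$$
\int\mathbf 1\{l(x)\le\theta\le u(x)\}\,\phi(x-\theta)\,dx=p\quad\text{for almost every }\theta. \tag{3}
$$
Attainability is preserved by translating the argument and by locally uniform limits (Lemma 10 in the Appendix). Define
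$$
\mathcal E=\{p\in(1/2,1):\ D_\eta\text{ is attainable at level }p\text{ for every }\eta\}.
$$
By Lemma 10, "every $\eta$" may be replaced by "almost every $\eta$".

For a centered interval, let $\psi(\theta,x,\eta)=\mathbb P(\tau\theta\in I\mid y)$. By sufficiency, this function does not depend on $\beta$.

**Lemma 2.** *If $I$ has coverage $p$ at all $\beta$ with $c'\beta=\tau\theta$, then*
$$
\int\psi(\theta,x,\eta)\phi(x-\theta)\,dx=p\quad\text{for almost every }\eta. \tag{4}
$$
*If this holds for almost every $\theta$, $I$ is monotone, and $1/2<p<1$, then $p\in\mathcal E$.*

*Proof.* The first claim follows from completeness of the family of distributions of $\eta$; cf. [8], Chapter 4. The second follows from Fubini's theorem. □

## 3. A recursion implied by exact coverage

Call $D$ *regular* if it is real analytic, extends holomorphically to a neighborhood of
$$
\Sigma=\{\zeta\in\mathbb C:\ |\operatorname{Re}\zeta|\ge K,\ |\operatorname{Im}\zeta|\le|\operatorname{Re}\zeta|/2\},
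$$
and satisfies $|D(\zeta)|+|D'(\zeta)|\le Ke^{-|\operatorname{Re}\zeta|}$ on $\mathbb R\cup\Sigma$, for some finite $K$. The argument of the logarithm in (1) is a positive constant plus a nonempty sum of Gaussian functions. Hence every $D_\eta$ is regular and not identically zero.

For $p\in(0,1)$, put
$$
q=(1-p)/2,\qquad z=\Phi^{-1}(1-q),\qquad z_0=\Phi^{-1}(p).
$$
The equation $\Phi(t)+\Phi(\iota(t))=1+p$ defines a decreasing involution $\iota$ of $(z_0,\infty)$ with fixed point $z$. For $|\varepsilon|<q$, let
$$
a[\varepsilon]=\Phi^{-1}(1-q+\varepsilon),\qquad H(\varepsilon)=a[\varepsilon]+a[-\varepsilon].
$$
The function $H$ is even. Since $1-q>1/2$, differentiation shows that it increases strictly from $2z$ to $\infty$ on $[0,q)$.

An *orbit* is a sequence $(x_j,\varepsilon_j)_{j\in\mathbb Z}$ in $\mathbb R\times(-q,q)$ satisfying
$$
\varepsilon_{j+1}=-\varepsilon_j-f(x_j,\varepsilon_j),\qquad x_{j+1}=x_j+H(\varepsilon_{j+1}), \tag{5}
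$$
where $f(x,\varepsilon)=\Phi(a[\varepsilon]+2D(x))-\Phi(a[\varepsilon])$. With $a_j=a[\varepsilon_j]$, this is equivalent to
$$
b_j=a_j+2D(x_j),\qquad a_{j+1}=\iota(b_j),\qquad x_{j+1}=x_j+b_j+a_{j+1}. \tag{6}
$$
In our application, $[x_j-a_j,x_j+b_j]$ will be the interval reported at $x_j$. Each of these intervals begins where the preceding one ends.

Along any orbit, $x_{j+1}-x_j\ge2z$ and $a_j,b_j>z_0$. Thus $|f(x_j,\varepsilon_j)|\le\mu|D(x_j)|$, where $\mu=2\sup_{t>z_0}\phi(t)$.

Call an orbit *settled* if $\varepsilon_j\to0$ both as $j\to\infty$ and as $j\to-\infty$. Summing (5) in either direction then gives
$$
|\varepsilon_j|\le\mu\min\Big\{\sum_{i\ge j}|D(x_i)|,\ \sum_{i<j}|D(x_i)|\Big\}
\le C_p\min\{e^{-x_j},e^{x_{j-1}}\} \tag{7}
$$
for regular $D$, where $C_p=\mu K/(1-e^{-2z})$. In particular, the *phase* $t=\lim_{j\to-\infty}(x_j-2zj)$ exists. By Lemma 11 in the Appendix, it determines the orbit.

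**Proposition 3.** *Let $D$ be regular and attainable at level $p$. Put*
$$
a(x)=x-l(x),\qquad b(x)=u(x)-x,\qquad\varepsilon(x)=\Phi(a(x))-\Phi(z).
$$

1. *There is an increasing homeomorphism $G$ of $\mathbb R$ such that $(G^j(x),\varepsilon(G^j(x)))_{j\in\mathbb Z}$ is a settled orbit for every $x$.*
2. *Every real number is the phase of one of these orbits, and $l,u$ are uniquely determined by $D$ and $p$.*

*Proof. Step 1:* The functions $l$ and $u$ are continuous, because they are nondecreasing and have a continuous sum. Put $A^-(\theta)=\sup\{x:u(x)<\theta\}$ and $A^+(\theta)=\sup\{x:u(x)\le\theta\}$, and define $B^\pm$ likewise from $l$. Taking one-sided limits in (3) yields
$$
\Phi(B^\pm(\theta)-\theta)-\Phi(A^\pm(\theta)-\theta)=p\quad\text{for every }\theta. \tag{8}
$$
Suppose $B^+(\theta)=\infty$, that is, $l\le\theta$ everywhere. Applying (8) at larger values of $\theta$ gives $u(x)=x+z_0$ for large $x$. This forces $l(x)\to\infty$, a contradiction. Similarly $A^-(\theta)>-\infty$, so all four quantities are finite.

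Given $x$, let $\theta=u(x)$. Then $x\in[A^-(\theta),A^+(\theta)]$. By (8) there is $x'\in[B^-(\theta),B^+(\theta)]$ with $\Phi(x'-\theta)=\Phi(x-\theta)+p$, and $l(x')=\theta$. It follows that $b(x)>z_0$ and
$$
x'=G(x):=x+b(x)+\iota(b(x)),\qquad a(G(x))=\iota(b(x)).
$$
The same argument starting from $\theta=l(x)$ shows that $x\mapsto x-a(x)-\iota(a(x))$ is the inverse of $G$. Thus $G$ is a continuous bijection without a fixed point, and so is increasing. Since $b=a+2D$, its iterates satisfy (6).

*Step 2:* We show that these orbits are settled. By (5), $|\varepsilon(G^j(x))|$ converges as $j\to\infty$ to some $L(x)\in[0,q]$, and
$$
\big|L(x)-|\varepsilon(x)|\big|\le C_pe^{-x}.
$$
Consequently $G^j(x)/j\to H(L(x))$, where $H(q)=\infty$.

Every point lies between two consecutive iterates of $0$, and $G$ preserves order. Hence $\lim G^j(x)/j$ does not depend on $x$, and $L$ is constant. If $L>0$, the continuous function $\varepsilon(x)$ converges to $L$ or to $-L$ as $x\to\infty$. Either case contradicts $\varepsilon(G(x))+\varepsilon(x)\to0$. Thus $L=0$. Applying this to the reflected endpoints $-u(-x)$ and $-l(-x)$ deals with $j\to-\infty$.

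*Step 3:* The orbit through $x$ has phase
$$
t(x)=x-\sum_{j\le0}\{H(\varepsilon(G^j(x)))-2z\}.
$$
By (7) the series converges locally uniformly, so $t(\cdot)$ is continuous. Since $t(G(x))=t(x)+2z$, it is onto. The graph of $\varepsilon(\cdot)$ is therefore the union of the orbits of all phases, which depends only on $D$ and $p$. □

**Remark 4.** At each level there are nonzero attainable functions that are smooth and compactly supported. To obtain one, invert the acceptance regions
$$
[\theta+\Phi^{-1}(q+w(\theta)),\ \theta+\Phi^{-1}(q+p+w(\theta))],
$$
where $w\ne0$ is smooth, compactly supported and small in the $C^1$-norm; cf. [13, 14]. [The resulting $D$ is nonzero, since otherwise (7) would give $\varepsilon\equiv0$.] So at a fixed level, the next theorem cannot follow merely from $c'\tilde\beta$ being a smooth local modification of $c'\hat\beta$.

## 4. Exact coverage: an impossibility result

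**Theorem 5.** *No monotone centered interval is exact at a level $p\in(1/2,1)\setminus\mathcal E$. The set $\mathcal E$ has the following properties.*

1. *It is finite.*
2. *It is empty if every active model has codimension at least two.*
3. *It does not contain $p$ if some active model $m$ of codimension one satisfies*
$$
e^{9\gamma}\ge3e^{\gamma}+2w_m,\qquad\gamma=\alpha\rho_m^2z^2. \tag{9}
$$

*Proof.* The first assertion follows from Lemma 2.

*Part 1:* Fix $\eta$, write $D=D_\eta$, and choose $x^*$ with $D(x^*)\ne0$. We claim that, for $p$ close to one, no settled orbit has $x_0=x^*$.

Suppose such orbits exist along a sequence $p\to1$. Then $\mu=2\phi(z_0)=O(zq)$, so (7) gives
$$
|\varepsilon_0|+|\varepsilon_1|=O(zqe^{-2z})=o(q).
$$
Now $1-\Phi(a_0)=q-\varepsilon_0$ and $1-\Phi(b_0)=q+\varepsilon_1$, and the ratio of these numbers tends to one. The derivative of $-\log(1-\Phi)$ is bounded away from zero on $[0,\infty)$. Hence $2D(x^*)=b_0-a_0\to0$, a contradiction. This proves the claim, and Proposition 3 shows that $\mathcal E$ is bounded away from one.

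If $\mathcal E$ were infinite, it would therefore accumulate in $(0,1)$. By Proposition 3(2) and Lemma 11(2), there would then be a settled orbit of every phase $t$ at *every* level $p\in(0,1)$. Its term $x_0(t)$ is continuous in $t$ and satisfies
$$
x_0(t+2z)=x_1(t)\ge x_0(t)+2z.
$$
So $x_0(t)$ takes the value $x^*$, contradicting the claim.

*Part 2:* Suppose $p\in\mathcal E$. For active $m$, the subspace $V_m+\mathbb Rv$ is proper. We can thus choose $\eta_0$ with $r_m(\eta_0)>0$ for all active $m$. Let $r$ be the smallest of these numbers, and let $\bar\xi=\max|\xi_m(\eta_0)|$.

Consider $D=D_{h\eta_0}$ as $h\to\infty$, and put $\delta=e^{-\alpha h^2r^2}$. Constants below do not depend on $h$. By (1) and (2), $2\alpha D=(\log(1+g))'$, where
$$
g(x)=\sum_{m\text{ active}}g_m\exp\{-\alpha\rho_m^2(x-h\xi_m(\eta_0))^2\}.
$$
The coefficients $g_m$ are positive, and the largest is of exact order $\delta$. In particular, $|D(x)|\le C\delta\sum_me^{-|x-h\xi_m(\eta_0)|}$. The points of an orbit are $2z$-separated, so the first inequality in (7) gives, for large $h$,
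$$
|a(x)-z|+|b(x)-z|\le C\delta\min\{1,e^{h\bar\xi-|x|}\}. \tag{10}
$$

Subtract from (3) the same identity for $[x-z,x+z]$. Multiply by $e^{i\omega\theta}$, with $\omega=\pi/(2z)$, and integrate over $\theta$. Fubini's theorem applies by (10) and gives
$$
0=\int e^{i\omega x}\Big\{\int_z^{b(x)}e^{i\omega t}\phi(t)\,dt+\int_z^{a(x)}e^{-i\omega t}\phi(t)\,dt\Big\}dx.
$$
Since $e^{i\omega z}=i$ and $b-a=2D$, the expression in braces equals
$$
2i\phi(z)D(x)+O\big((a(x)-z)^2+(b(x)-z)^2\big).
$$
Hence $\int e^{i\omega x}D(x)\,dx=O(h\delta^2)$. Integrating by parts and using $\int|g-\log(1+g)|=O(\delta^2)$, we obtain
$$
\int e^{i\omega x}g(x)\,dx=O(h\delta^2)=o(\delta). \tag{11}
$$

On the other hand, the real part of this integral is $\sum_mg_mC_m\cos(\omega h\xi_m(\eta_0))$, with constants $C_m>0$. By Dirichlet's simultaneous approximation theorem, all the cosines exceed $1/2$ along some sequence $h\to\infty$. This contradicts (11).

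*Part 3:* Suppose $p\in\mathcal E$ and (9) holds. The hyperplane $V_m$ contains a vector $y_0$ lying in no other proper subspace $V_{m'}$. Evaluate (1) along the line $xv+hy_0$ and let $h\to\infty$. The terms of all other restricted models vanish locally uniformly, together with their derivatives. By Lemma 10, the function $D=-d/2$ is attainable, where
$$
d(x)=\frac{2\rho_m^2w_mx}{w_m+e^{\alpha\rho_m^2x^2}}.
$$
This function is regular and odd, so uniqueness in Proposition 3 gives $b(-x)=a(x)$. Choose $x_0$ with $G(-x_0)=x_0$. Then $a(x_0)=\iota(a(x_0))$, whence $a(x_0)=z$ and $x_0=z$. Consider the orbit starting there. Since $b_0=z-d(z)\neq z$, we have $x_1>3z$.

Condition (9) says that $d(3z)\le d(z)$. As $\log d$ is strictly concave on $(0,\infty)$, it follows that
$$
d(x_0)>d(x_1)>d(x_2)>\dots>0.
$$
On $(z_0,z]$ we have $\iota'(t)=-\phi(t)/\phi(\iota(t))\le-1$. Thus, whenever $j\ge0$ and $a_j\le z$, (6) gives
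$$
b_{j+1}=\iota(a_j-d(x_j))-d(x_{j+1})\ge\iota(a_j)+d(x_j)-d(x_{j+1})>\iota(a_j),
$$
and so $a_{j+2}<a_j$. By induction, $z=a_0>a_2>a_4>\cdots$. The orbit is not settled, contrary to Proposition 3. □

**Remark 6.** (i) For a model defined by one linear restriction, $\rho_m$ is the absolute correlation between $c'\hat\beta$ and the statistic testing that restriction. Suppose $\pi_m=\pi_0$. For smoothed AIC weights ($\alpha=1/2$), (9) holds if $\rho_mz\ge0.71$. For $\alpha=1/4$, it holds if $\rho_mz\ge0.94$. At $p=0.95$, it suffices that $\rho_m\ge0.37$ and $\rho_m\ge0.48$, respectively.

(ii) Suppose $c'\beta$ is a single coefficient, and the model omitting just that regressor is a candidate, as in all-subsets averaging. Then $\rho_m=1$ for every design. The two cases in (i) cover all $p\ge0.53$ and all $p\ge0.66$, respectively.

(iii) We have not proved that $\mathcal E$ is always empty. Finitely many exceptions remain possible if there are active models of codimension one, at levels where all of them violate (9).

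We now drop monotonicity and allow any half-length. Lebesgue measure is denoted by $|\cdot|$.

**Theorem 7.** *Let $p\in(1/2,1)\setminus\mathcal E$, and let $I$ be a centered interval that is exact at level $p$. Then there is a confidence set $I^*$, exact at level $p$, such that*
$$
\mathbb P_\beta(t\in I^*)\le\mathbb P_\beta(t\in I)\quad\text{for all }\beta\text{ and }t,
$$
*and $\mathbb E_\beta|I^*|<\mathbb E_\beta|I|$ at every $\beta$ for which the right-hand side is finite. The same is true if $I$ only satisfies (4), for every $\theta$, with "$\ge p$" in place of "$=p$".*

*Proof. Step 1:* Fix $(\theta,\eta)$ for which the integral in (4) is at least $p$. Multiply $\psi$ by a constant to obtain $\bar\psi\le\psi$ with integral exactly $p$.

Consider the intervals of $N(\theta,1)$-probability $p$, including the two half-lines. Their first moments increase continuously and strictly as they move to the right. By the Neyman–Pearson lemma, the half-lines uniquely attain the extreme first moments among all $[0,1]$-valued functions with integral $p$. There is thus a unique $\psi^*=\mathbf 1_{[A,B]}$, depending measurably on $(\theta,\eta)$, with
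$$
\int x^i(\bar\psi-\psi^*)\phi(x-\theta)\,dx=0,\qquad i=0,1. \tag{12}
$$
For all other $(\theta,\eta)$, take $[A,B]=[\theta-z,\theta+z]$. The set $I^*=\{\tau\theta:A\le x\le B\}$ is exact.

If $[A,B]$ is a half-line, then $\bar\psi=\psi^*$ almost everywhere. Otherwise let $\theta'\ne\theta$. Subtract from the strictly convex function $\phi(x-\theta')/\phi(x-\theta)$ the affine function agreeing with it at $A$ and $B$. The difference is negative on $(A,B)$ and positive outside $[A,B]$. In both cases, (12) and $\psi\ge\bar\psi$ give
$$
\int(\psi-\psi^*)\phi(x-\theta')\,dx\ge0,
$$
with strict inequality unless $\psi=\psi^*$ for almost every $x$.

Integrating over $\eta$ proves the inequality between probabilities. Integrating also over $\theta$, as in [13], proves the strict inequality between expected lengths, unless $\psi=\psi^*$ for almost every $(\theta,x,\eta)$.

*Step 2:* Suppose this last case occurs. Then $\psi\in\{0,1\}$ almost everywhere, so $s$ is almost surely a function of $y$. Fix $\eta$ outside a null set, and let $l(x),u(x)$ be the endpoints of $I/\tau$. For $x$ in a set $\mathcal G$ of full measure,
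$$
l(x)\le\theta\le u(x)\iff A(\theta)\le x\le B(\theta)\qquad\text{for almost every }\theta.
$$
Since $[A(\theta),B(\theta)]\supset[\theta-z_0,\theta+z_0]$ and $z_0>0$, we have $l(x)<x<u(x)$ on $\mathcal G$.

Let $x<x'$ belong to $\mathcal G$, and suppose $u(x')<u(x)$. Almost every $\theta$ between these two values satisfies $A(\theta)\le x<x'<\theta<B(\theta)$, and hence $\theta\le u(x')$. This is a contradiction. So $u$, and likewise $l$, is nondecreasing on $\mathcal G$.

Taking right limits along $\mathcal G$ gives nondecreasing functions on $\mathbb R$ that satisfy (3) and have sum $2(x+D_\eta(x))$. Thus almost every $D_\eta$ is attainable, contrary to $p\notin\mathcal E$. □

Our last result shows that the coverage error cannot disappear asymptotically, even over shrinking balls.

**Theorem 8.** *Let $X'X/n\to Q>0$, with the models, $c$, $\alpha$ and the $\pi_m$ fixed. Define activity and $\mathcal E$ with $Q$ in place of $X'X$. For every $p\in(1/2,1)\setminus\mathcal E$ and $\Lambda<\infty$, there is $r_0<\infty$ such that*
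$$
\liminf_{n\to\infty}\ \inf_I\ \sup_{\|\beta\|\le r_0/\sqrt n}\big|\mathbb P_\beta(c'\beta\in I)-p\big|>0.
$$
*The infimum is over all monotone centered intervals for which $s$ is $\Lambda$-Lipschitz in $y$.*

*Proof.* Otherwise there are $n_\nu\to\infty$ and such intervals $I_\nu$ whose coverage tends to $p$ at every fixed value of the mean of $y$. The numbers $s_\nu(0)$ are bounded, since otherwise the coverage would tend to one along a subsequence. By the Arzelà–Ascoli theorem, a subsequence of the standardized endpoints converges locally uniformly. The limits are the endpoints of a monotone centered interval for $Q$.

For all but countably many $\theta$, these endpoints equal $\theta$ only on a null set. At such $\theta$, dominated convergence shows that the limiting interval has coverage $p$, whatever the mean of $\eta$. Lemma 2 now gives $p\in\mathcal E$, a contradiction. □

**Remark 9.** (i) In the setting of [12], let $k_2=1$ and $c'\beta=\beta_2$, and let $s$ depend only on $\hat\beta_2$. Then $\psi$ does not involve $\eta$, so the last sentence of Theorem 7 applies. At the levels in Remark 6(ii), *every* such interval with coverage at least $p$ and finite expected length is therefore inadmissible among confidence sets. [We do not claim that $I^*$ is an interval.]

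(ii) The proof of Part 1 of Theorem 5 uses only that $D$ is regular and nonzero. It and Theorem 7 thus also apply to the smoothed pretest estimator with known variance considered in [7]. There each $D_\eta$ is a translate of $-\rho\int_{-h}^{h}t\phi(t-\rho x)\,dt$, where $h$ is the critical value and $\rho\neq0$ is the correlation described in Remark 6(i).

## Appendix A: Two technical results

**Lemma 10.** *A locally uniform limit of functions attainable at level $p$ is attainable at level $p$.*

*Proof.* Let $T_\nu(x)=x+D_\nu(x)$ be the midpoints and $s_\nu$ the half-lengths. Monotonicity gives $|s_\nu(x)-s_\nu(0)|\le|T_\nu(x)-T_\nu(0)|$. If $s_\nu(0)\to\infty$ along a subsequence, the coverage tends to one at every $\theta$, which is impossible. So the endpoints are locally bounded. By Helly's theorem, a subsequence converges pointwise to nondecreasing functions $l,u$ with the required sum. Equation (3) passes to the limit, because $\{l=\theta\}\cup\{u=\theta\}$ is null for all but countably many $\theta$. □

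A *half-orbit* is a solution of (5) in $\mathbb R\times(-q,q)$ defined for all sufficiently negative $j$, and continued forward as long as it stays in that set.

**Lemma 11.** *Let $D$ be regular.*

1. *For each $(t,p)\in\mathbb R\times(0,1)$, exactly one half-orbit satisfies $\varepsilon_j\to0$ and $x_j-2zj\to t$ as $j\to-\infty$. Each of its terms is real analytic in $(t,p)$ where defined.*
2. *For fixed $t$, let $\mathcal P_t$ be the set of levels at which this half-orbit is a settled orbit. Then either $\mathcal P_t=(0,1)$, or $\mathcal P_t$ has no accumulation point in $(0,1)$.*

*Proof.* Fix a real point $(t_*,p_*)$, with corresponding quantile $z_*$. Choose a small $r>0$ and a small complex neighborhood of this point. We can arrange that, for $|\varepsilon|\le r$, the functions $a[\varepsilon]$ and $H(\varepsilon)$ are holomorphic in $(\varepsilon,p)$ with bounded derivatives, and
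$$
|H(\varepsilon)-2z_*|\le z_*/2,\qquad
|f|+|\partial_xf|+|\partial_\varepsilon f|\le Ce^{-|\operatorname{Re}x|}\quad(x\in\Sigma). \tag{13}
$$

*Part 1:* On complex sequences $(\varepsilon_j)_{j\le-J}$ with $\sum|\varepsilon_j|\le r$, define a map $\varepsilon\mapsto\varepsilon^\dagger$ by
$$
x_j=t+2zj+\sum_{i\le j}(H(\varepsilon_i)-2z),\qquad
\varepsilon_j^\dagger=\sum_{i<j}(-1)^{j-i}f(x_i,\varepsilon_i).
$$
For large $J$, we have $x_j\in\Sigma$ and $\operatorname{Re}x_j\le-z_*|j|$. Also, $x_j$ is Lipschitz in the $\ell^1$-norm of $\varepsilon$, uniformly in $j$. By (13), both $\|\varepsilon^\dagger\|_1$ and the Lipschitz constant of the map are at most $Ce^{-z_*J}$.

For all large $J$ the map is therefore a contraction of the ball into itself. Its iterates starting from zero are holomorphic in $(t,p)$ and converge uniformly. Hence the fixed point is holomorphic, is real for real parameters, and solves (5).

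Conversely, along any half-orbit with $\varepsilon_j\to0$, the $\varepsilon_j$ decay geometrically by the backward estimate in (7). Such a half-orbit with phase $t$ is thus the fixed point for large $J$. Later terms result from finitely many analytic steps.

*Part 2:* We first show that $\mathcal P_t$ is closed in $(0,1)$. Multiplying the two exponential bounds in (7) gives
$$
\varepsilon_j^2e^{H(\varepsilon_j)}\le C_p^2
$$
for every settled orbit. This keeps $|\varepsilon_j|$ away from $q$, uniformly in $j$ and locally uniformly in $p$. If $p_\nu\in\mathcal P_t$ and $p_\nu\to p\in(0,1)$, Part 1 and induction on $j$ show that the half-orbit at level $p$ continues indefinitely. It inherits the bound $|\varepsilon_j|\le C_pe^{-x_j}$, so it is settled.

Next let $p_*\in\mathcal P_t$. Take $J$ large, and then restrict complex $p$ to a small neighborhood of $p_*$. In this way we ensure that $x_J$ lies in the right half of $\Sigma$, that $|\varepsilon_J|<r/2$, and that
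$$
C\sum_{i\ge0}e^{-\operatorname{Re}x_J-z_*i}<r/2.
$$
By (13) and induction, all $j\ge J$ satisfy $|\varepsilon_j|<r$, $x_j\in\Sigma$, and $\operatorname{Re}x_j\ge\operatorname{Re}x_J+z_*(j-J)$. Hence $(-1)^j\varepsilon_j$ converges uniformly to a holomorphic function of $p$. Near $p_*$, the real zeros of this function are exactly the points of $\mathcal P_t$.

By the identity theorem, every accumulation point of $\mathcal P_t$ in $(0,1)$ is an interior point of $\mathcal P_t$. The set of accumulation points is thus both open and closed in $(0,1)$, which proves the claim. □
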